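\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\be}{{\boldsymbol{e}}}
\newcommand{\bbf}{{\boldsymbol{f}}}
\newcommand{\bg}{{\boldsymbol{g}}}
\newcommand{\bh}{{\boldsymbol{h}}}
\newcommand{\bm}{{\boldsymbol{m}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\bw}{{\boldsymbol{w}}}
\newcommand{\bB}{{\boldsymbol{B}}}
\newcommand{\bI}{{\boldsymbol{I}}}
\newcommand{\bM}{{\boldsymbol{M}}}
\newcommand{\bP}{{\boldsymbol{P}}}
\newcommand{\bS}{{\boldsymbol{S}}}
\newcommand{\bU}{{\boldsymbol{U}}}
\newcommand{\bV}{{\boldsymbol{V}}}
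\newcommand{\bX}{{\boldsymbol{X}}}
\newcommand{\bY}{{\boldsymbol{Y}}}
\newcommand{\bZ}{{\boldsymbol{Z}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\bmu}{{\boldsymbol{\mu}}}
\newcommand{\bphi}{{\boldsymbol{\phi}}}
\newcommand{\bDelta}{{\boldsymbol{\Delta}}}
\newcommand{\bzero}{{\boldsymbol{0}}}
\newcommand{\bone}{{\boldsymbol{1}}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vare}{\varepsilon}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\ts}{\widetilde{\sigma}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\distr}{\stackrel{{\mathcal D}}{\longrightarrow}}
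\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large On aggregation of multitype Galton--Watson processes\\[1mm]
with random parameters: finitely many scaling phases}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Joint temporal and contemporaneous aggregation is studied for $N$ independent stationary subcritical multitype Galton--Watson processes with immigration, observed for $n$ generations. Their parameters are drawn from a mixing distribution, and each process is centred at its conditional mean. We assume a uniform third moment condition, uniformly non-degenerate immigration, and that the first two moments and the mixing density are of subanalytic type. The mean matrix may be reducible and arbitrarily close to criticality. We prove that there are only finitely many scaling phases: if $\log N/\log n$ tends to a positive number outside a finite set, then the normalized aggregate converges weakly to a continuous $\alpha$-stable, $H$-self-similar process, with $\alpha\in(0,2]$ and $H\in[1/2,1]$ constant in each phase. A non-degenerate limit also exists for every exp-log growth rate of $N$, the critical ones included. For rational mixing exponents we characterize the phase diagrams that occur on bounded ranges of $\log N/\log n$. In particular, Gaussian and non-Gaussian phases can alternate.
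\end{abstract}

\section{Introduction}

Robinson \cite{Rob} and Granger \cite{Gra} discovered that a sum of many short memory processes can have long memory if their coefficients are random and may come close to the unit root. When $N$ such processes are summed over $n$ time points as well, the limit depends on how fast $N$ grows with $n$. For random-coefficient AR(1) processes Pilipauskait\.e and Surgailis \cite{PilSur} found one critical growth rate, with a self-similar limit on either side of it. Models of network traffic behave similarly, see Mikosch et al.\ \cite{MRRS} and Leipus et al.\ \cite{LPS}, while a planar random grain model has two transitions \cite{PilSur2}. For autoregressions of higher order, the spectral density of the contemporaneous aggregate was analysed by Oppenheim and Viano \cite{OV} and by Dacunha-Castelle and Ferm\'{\i}n \cite{DF}; see also Pilipauskait\.e et al.\ \cite[Remark 2.2]{PSS}.

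For branching processes the subject was developed by Barczy, Ned\'enyi and Pap. In \cite{BNP} they showed that copies of a subcritical, positively regular multitype Galton--Watson process with immigration, having \emph{non-random} parameters and finite third moments, aggregate to a Brownian motion at every rate. With a \emph{random} parameter they treated the single-type INAR(1) process with Poisson immigration. Its iterated limits are in \cite{BNPit}, and simultaneous limits, for part of the mixing exponents and fast growth of $N$, are in \cite{BNPsim}. We know of no earlier joint limit theorem for branching processes with a random mean \emph{matrix}.

Such matrices arise as soon as the aggregated units have an internal structure. In the migration example of \cite{BNP}, let each camp consist of several sections between which people move, and let the transfer probabilities differ from camp to camp. The natural analogue of Granger's Beta coefficient is then a matrix with Dirichlet columns. The difficulty is that a matrix can approach criticality in many ways. Several eigenvalues may tend to the unit circle at different speeds, classes of types may almost decouple, and one nearly critical class may amplify the fluctuations of another. Moreover, the time aggregate of a nearly critical branching process need not be close to Gaussian.

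In this paper we show that the outcome nevertheless has a rigid structure. Our hypotheses are a uniform third moment condition, uniformly non-degenerate immigration, and a subanalytic dependence on the parameter, which covers uniform, Beta and Dirichlet mixing. The number of types is arbitrary, and neither irreducibility nor independence of the entries is required. We prove that finitely many points split the half-line of growth exponents $\gamma=\lim\log N/\log n$ into \emph{phases}. In each phase the conditionally centred aggregate, divided by $N^{1/\alpha}n^H$ and a power of $\log n$, has an $\alpha$-stable, $H$-self-similar functional limit. The exponents can be read off from the conditional variance of a single copy. At the transitions a limit still exists, provided that $N$ grows like an exp-log function of $n$. Conversely, on a bounded range of $\gamma$, every rational phase diagram permitted by our theorem does occur.

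Section \ref{MAIN} contains the model, a moment estimate that is uniform up to criticality, and the limit results, Theorems \ref{phases} and \ref{allrates}. Section \ref{SPECIAL} deals with Poisson offspring distributions and contains the converse, Theorem \ref{converse}. The proofs are collected in Section \ref{PROOFS}.

\section{Aggregation of multitype Galton--Watson processes with random parameters}
\label{MAIN}

We write $\ZZ_+$ and $\RR_+$ for the non-negative integers and reals, $\be_1,\ldots,\be_p$ for the standard basis of $\RR^p$, $\bI$ for identity matrices, $\|\cdot\|$ for the Euclidean norm, $\varrho$ for the spectral radius and $\ind$ for indicators. Inequalities and absolute values of vectors are meant coordinatewise. The relation $a\asymp b$ says that $a/b$ stays between two positive constants, and $\distr$ is weak convergence in the Skorokhod space $D(\RR_+,\RR^p)$.

Let $\Theta\subset\RR^d$ be a bounded set. For $\theta\in\Theta$ let $\bxi^{(0)},\bxi^{(1)},\ldots,\bxi^{(p)}$ be square integrable $\ZZ_+^p$-valued random vectors whose laws depend measurably on $\theta$. Here $\bxi^{(0)}$ describes the immigration, and $\bxi^{(i)}$, $i\geq1$, the offspring of an individual of type $i$. Denote the mean and the covariance matrix of $\bxi^{(i)}$ by $\bm_i$ and $\bV_i$, and put $\bM:=[\bm_1,\ldots,\bm_p]$. We usually suppress the argument $\theta$. Suppose that $\varrho(\bM)<1$ for all $\theta$. Under $\PP_\theta$, let
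\begin{equation}\label{GWI}
 \bX_k=\sum_{i=1}^p\sum_{l=1}^{X_{k-1,i}}\bxi^{(i)}_{k,l}+\bxi^{(0)}_{k,1},\qquad k\in\ZZ,
\end{equation}
where the $\bxi^{(i)}_{k,l}$ are independent copies of the $\bxi^{(i)}$. We take the stationary solution, in which $\bX_k$ counts the immigrants of time $k$ and the descendants at time $k$ of all earlier immigrants. Its mean is $\bmu=(\mu_i)_{i=1}^p:=(\bI-\bM)^{-1}\bm_0$.

The parameter will be drawn from a probability measure $Q$ on $\Theta$. We assume that the following conditions hold with a constant $K\geq1$ not depending on $\theta$.
\begin{itemize}
\item[(A1)] For $i\in\{0,\ldots,p\}$ we have $\|\bm_i\|\leq K$ and
\[
 \EE_\theta\bigl[\|\bxi^{(i)}-\bm_i\|\,(\bh^\top(\bxi^{(i)}-\bm_i))^2\bigr]\leq K\,\bh^\top\bV_i\bh,\qquad \bh\in\RR^p.
\]
\item[(A2)] $\PP_\theta(\bxi^{(0)}=\bzero)\geq1/K$, and each coordinate of $\sum_{l=0}^{p-1}\bM^l\bm_0$ is at least $1/K$.
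\item[(A3)] The set $\Theta$ and the entries of $\bm_i$ and $\bV_i$, $i\in\{0,\ldots,p\}$, are subanalytic. The measure $Q$ has a Lebesgue density $g_0g_1^{\beta_1}\cdots g_m^{\beta_m}$, where $g_0$ is continuous and positive on the closure of $\Theta$, the functions $g_1,\ldots,g_m$ are subanalytic and positive on $\Theta$, and the \emph{mixing exponents} $\beta_1,\ldots,\beta_m$ are real.
\end{itemize}
Subanalytic always means globally subanalytic, that is, definable in the real field expanded by the restrictions of analytic functions to compact cubes. Every semialgebraic set or function is subanalytic.

\begin{Rem}\label{examples}
For a single value of $\theta$, (A1) just says that the third moments are finite. It holds uniformly for uniformly bounded vectors, and for vectors of independent Poisson variables with bounded means. Condition (A2) says that there may be no immigrants, and that immigration reaches each type within $p$ generations. Thus (A1)--(A3) cover the migration model with Dirichlet columns and a fixed Poisson immigration into each section. They also cover the GINAR($p$) processes of \cite[Section 3]{BNP} with Bernoulli or Poisson offspring, Dirichlet distributed coefficients and a fixed Poisson immigration.
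\proofend
\end{Rem}

Fix a non-empty set $J\subset\{1,\ldots,p\}$ of observed types. Let $\bw:=\sum_{j\in J}\be_j$, and let $\Pi$ be the orthogonal projection onto $\RR^J:=\operatorname{span}\{\be_j:j\in J\}$. Let $(\theta_j,\bX^{(j)})$, $j\in\NN$, be independent pairs such that $\theta_j$ has law $Q$ and, given $\theta_j$, the process $\bX^{(j)}$ has law $\PP_{\theta_j}$. We study
\[
 \bS^{(N,n)}_t:=\sum_{j=1}^N\sum_{k=1}^{\lfloor nt\rfloor}\Pi\bigl(\bX^{(j)}_k-\bmu(\theta_j)\bigr),\qquad t\in\RR_+,
\]
with the conditional centring used in \cite{BNPit,BNPsim}. Put
\[
 \sigma_n^2=\sigma_n(\theta)^2:=\var_\theta\Bigl(\sum_{k=1}^n\bw^\top\bX_k\Bigr).
\]
For fixed parameters, stationary moments were shown to be finite in \cite[Lemma 2.3]{BNP} and by Kevei and Wiandt \cite{KW}. We need bounds that do not deteriorate as $\varrho(\bM)\uparrow1$.

\begin{Lem}\label{moments}
Under {\rm(A1)} and {\rm(A2)} there is a constant $C$, depending only on $K$ and $p$, such that for all $\theta\in\Theta$:
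\begin{itemize}
\item[{\rm(i)}] $\var_\theta(X_{0,j})\leq C\mu_j^2$ for $j\in\{1,\ldots,p\}$;
\item[{\rm(ii)}] $\sigma_1\geq C^{-1}$, and $C^{-1}(n/m)^{1/2}\leq\sigma_n/\sigma_m\leq Cn/m$ for $1\leq m\leq n$;
\item[{\rm(iii)}] $\EE_\theta\|\sum_{k=1}^n\Pi(\bX_k-\bmu)\|^3\leq C\sigma_n^3$ for $n\in\NN$.
\end{itemize}
\end{Lem}

We call a process $\bZ$ non-degenerate if $\bw^\top\bZ_1$ is not almost surely constant.

\begin{Thm}\label{phases}
Assume {\rm(A1)--(A3)}. There is a finite set $\cC\subset(0,\infty)$ such that each component of $(0,\infty)\setminus\cC$, called a phase, carries numbers
\[
 \alpha\in(0,2],\qquad H\in[1/2,1],\qquad q\in\ZZ_+
\]
with the following properties.
\begin{itemize}
\item[{\rm(i)}] For each $\gamma$ in the phase there is a continuous non-degenerate process $\bZ^{(\gamma)}$ such that
\[
 N^{-1/\alpha}\,n^{-H}(\log n)^{-q/\alpha}\,\bS^{(N,n)}\distr\bZ^{(\gamma)}
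 \qquad\text{whenever \ $n\to\infty$ \ and \ $\dfrac{\log N}{\log n}\to\gamma$.}
\]
\item[{\rm(ii)}] The process $\bZ^{(\gamma)}$ is strictly $\alpha$-stable and $H$-self-similar, and it has stationary increments. If $q=0$, then its law is the same throughout the phase.
\item[{\rm(iii)}] The scaling exponent $h(\gamma):=\gamma/\alpha+H$ extends to a continuous function on $\RR_+$ with $h(0)=1/2$. For $\gamma>0$, it is the unique $h>1/2$ for which
\begin{equation}\label{hformula}
 \int_\Theta\min\bigl\{1,n^{-2h}\sigma_n(\theta)^2\bigr\}\,Q(\dd\theta)=n^{-\gamma+\mathrm{o}(1)}\qquad\text{as \ $n\to\infty$.}
\end{equation}
\item[{\rm(iv)}] If the mixing exponents are rational, then so are $\alpha$, $H$ and the points of $\cC$.
\end{itemize}
\end{Thm}

An \emph{exp-log function} is a function defined for large arguments and built from the identity and real constants by finitely many arithmetic operations, exponentials and logarithms. Examples are $cx^\gamma(\log x)^a$ with $\gamma\in\cC$, $\log\log x$ and $\ee^x$.

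\begin{Thm}\label{allrates}
Assume {\rm(A1)--(A3)}, and let $N_n/\cN(n)\to1$, where $\cN$ is an exp-log function tending to infinity. Then there are $b_n>0$ such that $b_n^{-1}\bS^{(N_n,n)}\distr\bZ$ as $n\to\infty$, where $\bZ$ is a continuous, non-degenerate, infinitely divisible process with stationary increments. Moreover,
$N_n\int_\Theta\min\{1,\sigma_n^2/b_n^2\}\,\dd Q\asymp1$.
\end{Thm}

\begin{Rem}
If $\alpha=2$, then (ii) identifies $\bw^\top\bZ^{(\gamma)}$ as a multiple of fractional Brownian motion with Hurst index $H$ (a random line if $H=1$). In general the limits are given by the formula \eqref{LK} of L\'evy--Khintchine type, which involves a resolution of singularities; we do not claim a closed form. The set $\cC$ that we construct need not be minimal. The normalization is scalar, so observed types with smaller fluctuations vanish in the limit. They can be studied by changing $J$.
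\proofend
\end{Rem}

The key step of the proofs is the construction of one compact space on which the law of the standardized time aggregate extends continuously to $n=\infty$ (Lemma \ref{compact}). We use the martingale decomposition and the Kronecker power recursions of \cite{BNP}, and a quadratic recursion for cumulants of the kind studied by Friz et al.\ \cite{FGR} and Lacoin et al.\ \cite{LRV}. Evaluating integrals through a resolution of singularities is classical, see Atiyah \cite{Ati} and, in statistics, Watanabe \cite{Wat}. Here one resolution has to serve infinitely many cumulants at once. This is possible because the eigenvalues of a non-negative matrix cannot approach the unit circle tangentially.

\section{A special case: aggregation with Poisson offspring distributions}
\label{SPECIAL}

By a \emph{Poisson model} we mean one in which all the vectors $\bxi^{(i)}$ have independent Poisson coordinates, $\bm_0=(1,\ldots,1)^\top$, the matrix $\bM$ is a bounded semialgebraic function of $\theta$, and $Q$ has a positive semialgebraic density on a bounded semialgebraic set. For instance, $\bM$ may be uniformly distributed on $\{\bM\in(0,1)^{p\times p}:\varrho(\bM)<1\}$. By Remark \ref{examples}, a Poisson model satisfies (A1)--(A3) with rational mixing exponents. These models already show that Theorem \ref{phases} lists all the restrictions on a rational phase diagram over a bounded range.

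\begin{Thm}\label{converse}
Let $\gamma^*\in(0,\infty)$ and $h:[0,\gamma^*]\to\RR$. The following are equivalent.
\begin{itemize}
\item[{\rm(a)}] The function $h$ is the restriction of the scaling exponent of some model satisfying {\rm(A1)--(A3)} with rational mixing exponents.
\item[{\rm(b)}] The function $h$ is continuous, $h(0)=1/2$, and $h$ consists of finitely many linear pieces $\gamma\mapsto\gamma/\alpha+H$ with rational $\alpha\in(0,2]$ and $H\in[1/2,1]$.
\end{itemize}
In this case, for every integer $p\geq2$ with $p>h(\gamma^*)$, one can take a $p$-type Poisson model with $J=\{p\}$.
\end{Thm}

\begin{Rem}
Thus the number of phases is unbounded already for $p=2$, and $h$ need be neither convex nor concave. For example, there is a two-type Poisson model with the following exponents, apart from finitely many values of $\gamma$:
\[
 \begin{array}{c|cccc}
 \gamma&(0,1/2)&(1/2,1)&(1,2)&(2,21/10)\\ \hline
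 \alpha&1&2&3/2&2\\
 H&1/2&3/4&7/12&11/12
 \end{array}
\]
As the number of copies grows, a fractional Brownian limit appears, is lost, and returns with a different Hurst index.
\proofend
\end{Rem}

\section{Proofs}
\label{PROOFS}

Unless stated otherwise, constants $C$ and those implicit in $\asymp$ do not depend on $\theta$, on $N$ or on the time scale.

\medskip
\noindent{\bf Proof of Lemma \ref{moments}.}
Put $X_{k,0}:=1$, $\mu_0:=1$ and $\bV:=\sum_{i=0}^p\mu_i\bV_i$. The vectors $\bU_k:=\bX_k-\bM\bX_{k-1}-\bm_0$ are martingale differences for the natural filtration $(\cF_k)$, and
\[
 \EE_\theta(\bU_k\bU_k^\top\,|\,\cF_{k-1})=\sum_{i=0}^pX_{k-1,i}\bV_i,\qquad
 \bX_k-\bmu=\sum_{l=0}^\infty\bM^l\bU_{k-l}.
\]
For absolutely summable sequences $\bbf,\bu,\bv:\ZZ\to\CC^p$ define
\[
 L(\bbf):=\sum_k\bbf_k^\top(\bX_k-\bmu),\qquad
 (\cR\bbf)_k:=\sum_{l=0}^\infty(\bM^\top)^l\bbf_{k+l},\qquad
 [\bu,\bv]:=\sum_k\bu_k^\top\bV\bv_k,
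\]
and the seminorm $\|\bu\|_V:=[\bu,\overline{\bu}]^{1/2}$. Then
\begin{equation}\label{mart}
 L(\bbf)=\sum_k(\cR\bbf)_k^\top\bU_k,\qquad\EE_\theta|L(\bbf)|^2=\|\cR\bbf\|_V^2.
\end{equation}

(i) Let $\zeta$ be a coordinate of some $\bxi^{(i)}$. By the Cauchy--Schwarz inequality and (A1),
\[
 (\var_\theta\zeta)^2\leq\EE_\theta|\zeta-\EE_\theta\zeta|\cdot\EE_\theta|\zeta-\EE_\theta\zeta|^3\leq2\EE_\theta\zeta\cdot K\var_\theta\zeta,
\]
so $\var_\theta\zeta\leq2K\EE_\theta\zeta$. Hence the $\bV_i$ are bounded, and $V_{j,j}\leq2K(\bM\bmu+\bm_0)_j=2K\mu_j$. It follows that $\bV\leq2Kp\operatorname{diag}(\bmu)$ as quadratic forms. Since $\bM^l\bmu\leq\bmu$, we have $(\bM^l)_{j,i}\mu_i\leq\mu_j$. By (A2), the vector $\bone:=(1,\ldots,1)^\top$ satisfies $\sum_{l\geq0}\bM^l\bone\leq Kp\bmu$. Therefore
\[
 \var_\theta(X_{0,j})\leq2Kp\sum_{l=0}^\infty\sum_{i=1}^p(\bM^l)_{j,i}^2\,\mu_i
 \leq2Kp\,\mu_j\sum_{l=0}^\infty(\bM^l\bone)_j\leq2K^2p^2\mu_j^2.
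\]
By Minkowski's inequality and \eqref{mart}, this also gives
\begin{equation}\label{L1L2}
 \|\cR\bbf\|_V\leq C\sum_k\sum_{i=1}^p\mu_i|f_{k,i}|.
\end{equation}

(ii) For real $\bbf$, let $L_k(\bbf)$ be the contribution to $\sum_l\bbf_l^\top\bX_l$ of the immigrants of time $k$ and their descendants. These variables are independent, and each vanishes with probability at least $1/K$. Thus $(\EE_\theta L_k(\bbf))^2\leq(1-1/K)\EE_\theta L_k(\bbf)^2$. With $\tn{\bbf}^2:=\sum_k\EE_\theta L_k(\bbf)^2$ we get
\begin{equation}\label{equiv}
 K^{-1}\tn{\bbf}^2\leq\var_\theta L(\bbf)\leq\tn{\bbf}^2.
\end{equation}
The seminorm $\tn{\cdot}$ is shift invariant. It is monotone, in the sense that $|\bbf|\leq\bg$ implies $\tn{\bbf}\leq\tn{\bg}$, and its square is superadditive on non-negative sequences. Hence $\ts_n:=\tn{\bw\ind_{[1,n]}}$ satisfies
\[
 \lfloor n/m\rfloor^{1/2}\,\ts_m\leq\ts_n\leq\lceil n/m\rceil\,\ts_m,\qquad m\leq n.
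\]
Also $\ts_1^2\geq\sum_{l<p}(\bw^\top\bM^l\bm_0)^2\geq1/(pK^2)$. As $\sigma_n\asymp\ts_n$ by \eqref{equiv}, (ii) follows.

(iii) Let $\bg:=\cR(\bw\ind_{[1,n]})$ and $t_k:=\bm_0^\top\bg_k=\EE_\theta L_k(\bw\ind_{[1,n]})$. For $0\leq j<n$ the translates of $\{1,\ldots,n\}$ by $-j$ and by $n-j$ cover $\{1,\ldots,n\}$, so $t_k\leq t_{k+j}+t_{k+j-n}$. Squaring and summing over $j$ yields $nt_k^2\leq2\sum_lt_l^2\leq2\ts_n^2$. Further, $\bg_{k-l}\geq(\bM^\top)^l\bg_k$, so (A2) gives $\bone^\top\bg_k\leq K\sum_{l<p}t_{k-l}$. Consequently,
\begin{equation}\label{sup}
 \sup_k\|(\cR(\bw\ind_{[1,n]}))_k\|\leq Cn^{-1/2}\sigma_n.
\end{equation}
Fix $j\in J$ and put $\bh:=\cR(\be_j\ind_{[1,n]})$. Then $\bzero\leq\bh\leq\bg$, and $\|\bh\|_V\leq C\sigma_n$ by \eqref{equiv}. The conditional variance of $\bh_k^\top\bU_k$ is $q_k:=\sum_{i=0}^pX_{k-1,i}\bh_k^\top\bV_i\bh_k$. By (i) and Minkowski's inequality, the $L^2$-norm of $\sum_kq_k$ is at most $C\|\bh\|_V^2$. Rosenthal's inequality \cite[Theorem 2.12]{HH}, applied to the conditionally independent summands in \eqref{GWI}, and (A1) give
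\[
 \EE_\theta(|\bh_k^\top\bU_k|^3\,|\,\cF_{k-1})\leq C(q_k^{3/2}+\|\bh_k\|q_k).
\]
The same inequality for the martingale in \eqref{mart} now yields
\[
 \EE_\theta|L(\be_j\ind_{[1,n]})|^3\leq C\EE_\theta\Bigl(\sum_kq_k\Bigr)^{3/2}+C\sup_k\|\bh_k\|\,\|\bh\|_V^2\leq C\sigma_n^3.
\]
\proofend

We next replace the time window by a geometric one. For $s\in(0,1]$ put
\[
 z:=\frac1{1+s},\qquad
 \hs^2=\hs(\theta,s)^2:=\var_\theta\Bigl(\sum_{k=1}^\infty z^k\bw^\top\bX_k\Bigr),\qquad
 \bY^{\theta,s}_t:=\frac1{\hs}\sum_{k=1}^{\lfloor t/s\rfloor}\Pi(\bX_k-\bmu).
\]
For $n=\lceil1/s\rceil$ we have $\ee^{-2}\leq z^n\leq1/2$. Cutting $\NN$ into blocks of length $n$ and using \eqref{equiv}, we obtain
\begin{equation}\label{smooth}
 \hs(\theta,s)\asymp\sigma_{\lceil1/s\rceil}(\theta).
\end{equation}
By Lemma \ref{moments}, the third moments of $\bY^{\theta,s}_t$ are bounded uniformly in $\theta$, $s$ and bounded $t$, and
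\begin{equation}\label{L2cont}
 \EE_\theta\|\bY^{\theta,s}_t-\bY^{\theta,s}_{t'}\|^2\leq C(|t-t'|+s),\qquad|t-t'|\leq1.
\end{equation}

Call a function of $(\theta,s)$ \emph{admissible} if it is a polynomial in $z$, in the entries of the $\bm_i$ and $\bV_i$, and in the reciprocals of finitely many of the functions
\begin{equation}\label{denom}
 1-z^j,\qquad\det(\bI-z^j\bM),\qquad\det\bigl(\bI-(\bM^{p!})^{\otimes j}\bigr),\qquad j\in\NN.
\end{equation}

\begin{Lem}\label{cumulants}
Assume {\rm(A1)} and {\rm(A2)}. Let $\bP$ be an $\RR^J$-valued polynomial with $\bP(0)=\bzero$, and let $\bbf_k:=\hs^{-1}\bP(z^k)\ind_{\{k\geq1\}}$. There are functions $\Gamma_m(\theta,s)$, $m\geq2$, and positive constants $C,s_0,t_0$, depending on $\bP$, such that $|\Gamma_m|\leq C^m$ on $\Theta\times(0,1]$ and
\begin{equation}\label{cfapprox}
 \EE_\theta\ee^{\ii tL(\bbf)}=\exp\Bigl\{\sum_{m=2}^\infty\Gamma_m(\theta,s)(\ii t)^m+\mathrm{O}(\sqrt s)\Bigr\}
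\end{equation}
uniformly in $\theta\in\Theta$, $s\leq s_0$ and $|t|\leq t_0$. The functions $\hs^2$ and $\hs^m\Gamma_m$ are admissible.
\end{Lem}

\noindent{\bf Proof.}
We have $|\bbf_k|\leq Cz^k\bw/\hs$ for $k\geq1$. Cutting into blocks again, we get from \eqref{equiv} and \eqref{sup}
\begin{equation}\label{fbounds}
 \|\cR\bbf\|_V\leq C_1,\qquad\sup_k\|(\cR|\bbf|)_k\|\leq C\sqrt s.
\end{equation}
Define $\bB(\bu,\bv)_k:=\frac12(\bu_{k+1}^\top\bV_i\bv_{k+1})_{i=1}^p$ and $\bu\circ\bv:=\cR\bB(\bu,\bv)$. By \eqref{L1L2} and the Cauchy--Schwarz inequality,
\begin{equation}\label{bilinear}
 \|\bu\circ\bv\|_V\leq C_0\|\bu\|_V\|\bv\|_V.
\end{equation}
The $\ell^1$-norm of $\bu\circ\bv$ obeys the same bound with a constant depending on $\theta$. Put
\[
 \bh^{(1)}:=\cR\bbf,\qquad
 \bh^{(m)}:=\sum_{j=1}^{m-1}\bh^{(j)}\circ\bh^{(m-j)},\qquad
 \Gamma_m:=\frac12\sum_{j=1}^{m-1}[\bh^{(j)},\bh^{(m-j)}],\qquad m\geq2.
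\]
Comparison with the Catalan numbers gives $\|\bh^{(m)}\|_V\leq(4C_0)^{m-1}C_1^m$, and so $|\Gamma_m|\leq C^m$. If $t_0\leq 1$ is small and $|t|\leq t_0$, then $\bv:=\sum_{m\geq1}(\ii t)^m\bh^{(m)}$ converges in $\ell^1$ and satisfies
\begin{equation}\label{riccati}
 \bv=\ii t\cR\bbf+\bv\circ\bv,\qquad\|\bv\|_V\leq C|t|,\qquad\tfrac12[\bv,\bv]=\sum_{m=2}^\infty\Gamma_m(\ii t)^m.
\end{equation}

We compare $\bv$ with the exact branching recursion. Let $\varphi_{k,i}$ be the characteristic function, at $t$, of the contribution to $\sum_l\bbf_l^\top\bX_l$ of one individual of type $i$ living at time $k$ and of its descendants. Then $|\varphi_{k,i}-1|\leq|t|(\cR|\bbf|)_{k,i}$. For small $s$ the principal logarithms $\bu_k:=(\log\varphi_{k,i})_{i=1}^p$ therefore satisfy
\[
 \re\bu_k\leq\bzero,\qquad|\bu|\leq2|t|\cR|\bbf|,\qquad\sup_k\|\bu_k\|\leq C\sqrt s.
\]
For a small vector $\bh\in\CC^p$ with $\re\bh\leq\bzero$, the real part of $\bh^\top(\bxi^{(i)}-\bm_i)$ is at most $1$. Taylor's formula and (A1) then give
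\[
 \log\EE_\theta\ee^{\bh^\top\bxi^{(i)}}=\bh^\top\bm_i+\tfrac12\bh^\top\bV_i\bh+\Delta_i(\bh),\qquad
 |\Delta_i(\bh)|\leq C\|\bh\|\,\bh^\top\bV_i\overline{\bh}.
\]
The branching property reads $u_{k,i}=\ii tf_{k,i}+\log\EE_\theta\exp\{\bu_{k+1}^\top\bxi^{(i)}\}$. Iterating it, and writing $\bDelta_k:=(\Delta_i(\bu_{k+1}))_{i=1}^p$, we obtain
\begin{equation}\label{exact}
 \bu=\cR\bigl(\ii t\bbf+\bB(\bu,\bu)+\bDelta\bigr),\qquad\|\cR\bDelta\|_V\leq C\sqrt s\,\|\bu\|_V^2,
\end{equation}
where the bound comes from \eqref{L1L2}. Hence $\|\bu\|_V\leq C_1|t|+C_2\|\bu\|_V^2$. The function $t\mapsto\|\bu\|_V$ is continuous and vanishes at $0$, and it cannot equal $1/(2C_2)$ if $|t|<1/(4C_1C_2)$. So $\|\bu\|_V\leq2C_1|t|$ for such $t$. Subtracting \eqref{riccati} from \eqref{exact} gives
\[
 \|\bu-\bv\|_V\leq C|t|\,\|\bu-\bv\|_V+C\sqrt s,
\]
and thus $\|\bu-\bv\|_V\leq C\sqrt s$, after decreasing $t_0$. Finally, $\sum_k\bm_0^\top(\cR\bg)_k=\sum_k\bmu^\top\bg_k$ for every summable $\bg$. By \eqref{exact}, a logarithm of $\EE_\theta\ee^{\ii tL(\bbf)}$ is therefore
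\[
 \sum_k\bigl(\bm_0^\top\bu_k+\tfrac12\bu_k^\top\bV_0\bu_k+\Delta_0(\bu_k)-\ii t\bmu^\top\bbf_k\bigr)
 =\tfrac12[\bu,\bu]+\mathrm{O}(\sqrt s)=\tfrac12[\bv,\bv]+\mathrm{O}(\sqrt s).
\]
This is \eqref{cfapprox}.

To prove admissibility, omit the factor $\hs^{-1}$ from $\bbf$; this multiplies $\Gamma_m$ by $\hs^m$. The matrices
\[
 (\bI-\bM^{\otimes j})^{-1}=\bigl(\bI-(\bM^{p!})^{\otimes j}\bigr)^{-1}\sum_{l=0}^{p!-1}(\bM^{\otimes j})^l
\]
have admissible entries, and hence so have $\bmu$ and $\bV$. On the indices $k\geq1$, the operator $\cR$ sends $z^{jk}\bg$, where $\bg$ is a fixed vector, to $z^{jk}(\bI-z^j\bM^\top)^{-1}\bg$. By induction, $(\bh^{(m)}_k)_{k\geq1}$ is a finite linear combination of the sequences $(z^{jk})_{k\geq1}$, $j\in\NN$, with admissible coefficients. So the terms with $k\geq2$ make an admissible contribution to $[\bh^{(j)},\bh^{(m-j)}]$. For the other terms consider
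\[
 \Sigma(m_1,\ldots,m_j):=\sum_{k\leq1}\bh^{(m_1)}_k\otimes\cdots\otimes\bh^{(m_j)}_k.
\]
For $k\leq0$ substitute $\bh^{(m)}_k=\bM^\top\bh^{(m)}_{k+1}+\sum_{l=1}^{m-1}\bB(\bh^{(l)},\bh^{(m-l)})_k$. This expresses $(\bI-(\bM^\top)^{\otimes j})\Sigma(m_1,\ldots,m_j)$ as the term with $k=1$ plus a linear combination, with admissible coefficients, of entries of sums $\Sigma$ having more factors and the same total $m_1+\cdots+m_j$. The number of factors cannot exceed this total, so downward induction on $j$ shows that all these sums are admissible. Hence so is $\hs^m\Gamma_m$. The choice $\bP(x)=x\bw$, $m=2$ shows that $\hs^2$ is admissible.
\proofend

From now on (A1)--(A3) are in force. We treat the time scale and the normalization as two further parameters. On $\cW:=\Theta\times(0,1)^2$, with points $(\theta,s,v)$, define
\[
 r:=v\sqrt s\,\hs(\theta,s),\qquad
 \omega(\dd\theta,\dd s,\dd v):=\frac{r^2}{1+r^2}\,Q(\dd\theta)\,\frac{\dd s}s\,\frac{\dd v}v.
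\]

\begin{Lem}\label{compact}
Up to a null set, $\cW$ is a finite disjoint union of charts. Each chart is the injective analytic image of a set $B=B'\times(0,1)^k$, with $B'$ bounded and open, and will be identified with $B$. Let $\cK$ be the disjoint union of the compact sets $\overline B$. The charts can be chosen so that the following hold.
\begin{itemize}
\item[{\rm(i)}] The functions $s$ and $r$ extend continuously to $\cK$, the latter with values in $[0,\infty]$.
\item[{\rm(ii)}] In the coordinates $y=(y',\ee^{-x_1},\ldots,\ee^{-x_k})$ of a chart,
\[
 \omega(\dd y)=\varphi(y)\ee^{-c\cdot x}\,\dd y'\,\dd x,\qquad
 (-\log s,-\log v)=\pi x+\eta(y),\qquad\pi x:=\sum_{j=1}^kx_j\pi_j.
\]
Here $\varphi>0$ and $\eta$ are continuous on $\overline B$, $\pi_j\in\ZZ_+^2$ and $c\in\RR^k$. If the mixing exponents are rational, then so is $c$.
\item[{\rm(iii)}] If $y\in\cK$ and $s(y)=0$, then the finite dimensional distributions of $\bY^{\theta,s}$ converge, as $(\theta,s,v)\to y$ within the chart, to those of a process $\bY^y$.
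\end{itemize}
\end{Lem}

\noindent{\bf Proof.}
\emph{Step 1: the denominators.} We claim that all eigenvalues $\lambda$ of all the matrices $\bM(\theta)$ satisfy
\begin{equation}\label{stolz}
 |1-\lambda^{p!}|\leq C(1-|\lambda|).
\end{equation}
We use a consequence of the inequality of Dmitriev and Dynkin \cite{DD}, see also \cite{KS}: each eigenvalue $\zeta$ of a non-negative $p\times p$ matrix with spectral radius at most $1$ satisfies $|\im\zeta|\leq p(1-\re\zeta)$. Suppose that $|1-\lambda^{p!}|/(1-|\lambda|)\to\infty$ along a sequence. We may assume that the matrices and the eigenvalues converge. The limit of $\lambda$ is a unimodular eigenvalue of a non-negative matrix with spectral radius $1$. By the Perron--Frobenius theorem it is a root of unity of order at most $p$, so $\zeta:=\lambda^{p!}\to1$. As $\zeta$ is an eigenvalue of $\bM^{p!}$, we have $|1-\zeta|\leq(p+1)(1-\re\zeta)$. Hence eventually
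\[
 2p!\,(1-|\lambda|)\geq1-|\zeta|^2=2(1-\re\zeta)-|1-\zeta|^2\geq\frac{|1-\zeta|}{p+1},
\]
a contradiction. This proves \eqref{stolz}.

Order the eigenvalues so that the numbers $\delta_i:=1-|\lambda_i|$ are non-increasing. They are semialgebraic functions of $\bM$. By \eqref{stolz},
\[
 |1-(\lambda_{i_1}\cdots\lambda_{i_j})^{p!}|\asymp\delta_{\min\{i_1,\ldots,i_j\}}.
\]
Also $1-z^j\asymp s$ and $|1-z^j\lambda_i|\asymp s+|1-\lambda_i|$, all with constants depending on $j$. Thus the modulus of each function in \eqref{denom} is comparable to a monomial in the finitely many functions $s$, $\det(\bI-z\bM)$, $\delta_1,\ldots,\delta_p$.

\emph{Step 2: the charts.} We apply the rectilinearization theorem in the form given by Cluckers and Miller \cite[Theorem 1.5 and the remark after it]{CM}, without parameters. It says the following. Given finitely many subanalytic functions on a subanalytic set, that set is, up to a null set, a finite disjoint union of images of sets $B=B'\times(0,1)^k$ under analytic isomorphisms, with $B'$ bounded and open. On each $B$, each of the given functions, as well as the Jacobian determinant, is the product of a constant, a monomial $y^e$ with $e\in\ZZ^k$ in the last $k$ coordinates, and a positive function analytic near $\overline B$.

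We apply it on $\cW$ to the coordinates of $\theta$, the entries of the $\bm_i$ and $\bV_i$, and
\[
 s,\quad v,\quad z,\quad\hs,\quad r^2/(1+r^2),\quad\det(\bI-z\bM),\quad\delta_1,\ldots,\delta_p,\quad g_1,\ldots,g_m.
\]
These are subanalytic by (A3) and Lemma \ref{cumulants}. The bounded ones either vanish or have $e\geq0$, so they extend continuously to $\overline B$. This gives (i) and (ii).

\emph{Step 3: every $\Gamma_m$ extends continuously to $\cK$.} On a chart, consider the ring of the functions $y^e\phi$ with $e\in\ZZ^k$ and $\phi$ analytic near $\overline B$. Every bounded member of this ring extends continuously to $\overline B$. Indeed, if $e_j<0$, then $\phi$ vanishes on the face $\{y_j=0\}$ of $\overline B$. Hence $\phi=y_j\int_0^1\partial_j\phi(\ldots,ty_j,\ldots)\,\dd t$ on $\overline B$, which raises $e_j$ by one, and we can repeat the argument.

By Lemma \ref{cumulants} and Step 1, $\Gamma_m=F_1/F_2$, where $F_1,F_2$ belong to the ring and $|F_2|\asymp y^e$ for some $e$. As $\Gamma_m$ is bounded, both $y^{-e}F_1$ and $y^{-e}F_2$ are bounded. They extend continuously, and the second extension has no zeros. This proves the assertion, for every $m$ and every $\bP$.

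\emph{Step 4: proof of {\rm(iii)}.} Let $(\theta,s,v)\to y$ with $s(y)=0$, and let $\bbf$ be as in Lemma \ref{cumulants}. The variables $L(\bbf)$ have bounded variances. By \eqref{cfapprox} and Step 3, their characteristic functions converge on $[-t_0,t_0]$ to a function analytic near $0$. A law whose characteristic function is analytic near $0$ is determined by its moments \cite[Section 7.1]{Luk}. Hence $L(\bbf)$ converges in distribution.

For finitely many $\bu_l\in\RR^J$ and $t_l>0$, put $\bphi:=\sum_l\bu_l\ind_{(0,t_l]}$ and $\bg_k:=\bphi(ks)/\hs$. Then $\sum_l\bu_l^\top\bY^{\theta,s}_{t_l}=L(\bg)$. For $\vare\in(0,1)$ let $\bphi_\vare:\RR_+\to\RR^J$ be continuous, bounded by $\sum_l\|\bu_l\|$, and equal to $\bphi$ on $(0,\infty)\setminus U$, where $U:=\bigcup_l(t_l,t_l+\vare)$. By the Weierstrass theorem, applied to $\bphi_\vare(-\log x)/x$, there is a polynomial $\bP$ with $\bP(0)=\bzero$ and $\|\bP(\ee^{-t})-\bphi_\vare(t)\|\leq\vare\ee^{-t}$ for $t\geq0$. Since $z^k=\ee^{-k\log(1+s)}$, the corresponding $\bbf$ satisfies
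\[
 \hs\,|\bg_k-\bbf_k|\leq\bigl(C\ind_{\{ks\in U\}}+\mathrm{o}(1)\ind_{\{ks\leq C\}}+\vare z^k\bigr)\bw,\qquad k\geq1,
\]
as $s\to0$. By \eqref{equiv}, \eqref{smooth} and Lemma \ref{moments} (ii), $\limsup\var_\theta(L(\bg)-L(\bbf))\leq C\vare$, with $C$ independent of $\vare$. So $\EE_\theta\ee^{\ii L(\bg)}$ converges. As the variances are bounded, (iii) follows.
\proofend

For $T=(A,D)\in\RR_+^2$ let
\[
 G(T):=\int_\Theta\frac{r^2}{1+r^2}\,Q(\dd\theta),\qquad\text{where \ $s=\ee^{-A}$ \ and \ $v=\ee^{-D}$.}
\]
This is the density of the image of $\omega$ under $(-\log s,-\log v)$. By \eqref{smooth},
\begin{equation}\label{Gsigma}
 G(\log n,D)\asymp\int_\Theta\min\{1,\sigma_n^2/b^2\}\,\dd Q,\qquad b=\sqrt n\,\ee^D.
\end{equation}
The definition of $G$, \eqref{smooth} and Lemma \ref{moments} (ii) give, for $t\geq0$,
\begin{gather}
 \ee^{-2t}G(A,D)\leq G(A,D+t)\leq G(A,D),\qquad C^{-1}\leq G(A,0)\leq1,\label{G1}\\
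 G(A,D)\leq CG(A+t,D),\qquad G(A+t,D+t/2)\leq CG(A,D).\label{G2}
\end{gather}
In particular, a bounded shift of $T$ changes $G(T)$ by a bounded factor. Therefore, with $R_0:=2+\max_\cK\|\eta\|$, Lemma \ref{compact} (ii) yields
\begin{equation}\label{Gstar}
 G(T)\asymp G^*(T):=\sum_{\text{charts}}\int_{\RR_+^k}\ind_{\{\pi x-T\in[-R_0,R_0]^2\}}\,\ee^{-c\cdot x}\,\dd x.
\end{equation}
Indeed, up to constant factors, $G^*(T)$ lies between the integrals of $G$ over $T+[0,1]^2$ and over $(T+[-2R_0,2R_0]^2)\cap\RR_+^2$.

\begin{Lem}\label{potter}
In each chart $c_j\geq0$ for all $j$, and $c_j>0$ if $\pi_j=0$. Moreover, there is $\delta>0$ such that
\begin{equation}\label{G3}
 G(A,D+t)\leq C\ee^{-\delta t}G(A,D),\qquad A\geq0,\quad0\leq t\leq D.
\end{equation}
\end{Lem}

\noindent{\bf Proof.}
If $\pi_j=0$, then $c_j>0$ because $G^*$ is finite. Estimating the $\omega$-measure of the set corresponding to $x+[0,1]^k$, we see that $\ee^{-c\cdot x}\leq CG(\pi x)$. In particular $\ee^{-c_jt}\leq CG(t\pi_j)\leq C$ for $t\geq0$, so $c_j\geq0$. For each fixed $\theta$ the sequence $\sigma_n^2/n$ is bounded. By dominated convergence, $\sup_AG(A,D)\to0$ as $D\to\infty$. Hence $c_j>0$ whenever the second coordinate of $\pi_j$ is positive. So there is $\delta>0$ with $c\cdot x\geq\delta(\pi x)_2$ for $x\geq0$ in all charts.

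Let $a\in[1/2,1]$. In the integrals defining $G^*(aT)$, replace $x$ by $ax$ and use $\ee^{-ac\cdot x}\geq\ee^{(1-a)\delta(\pi x)_2}\ee^{-c\cdot x}$. This gives $G^*(aT)\geq C^{-1}\ee^{(1-a)\delta D}G^*(T)$. By \eqref{Gstar} and \eqref{G2},
\[
 G(A,D)\leq C\ee^{-(1-a)\delta D}G(aA,aD)\leq C\ee^{-(1-a)\delta D}G(A,aD),
\]
which is \eqref{G3}.
\proofend

Let $\nu_T$ be the image of $\omega$ on $\RR^2\times\cK$ under $y\mapsto((-\log s,-\log v)-T,\,y)$.

\begin{Lem}\label{criterion}
Consider a sequence of triples $(N,n,D)$ with $N,n\to\infty$ and $D\geq0$. Put $T:=(\log n,D)$ and $b:=\sqrt n\,\ee^D$. Suppose that $NG(T)\asymp1$ and that $N\nu_T$ converges vaguely to a measure $\nu$. Then $b^{-1}\bS^{(N,n)}\distr\bZ$, where $\bZ$ is a continuous, non-degenerate, infinitely divisible process with stationary increments, whose law depends only on $\nu$.
\end{Lem}

\noindent{\bf Proof.}
By \eqref{G1}, $D\to\infty$. Fix $R>1$. If $(-\log s,-\log v)=T+\tau$ with $\tau\in[0,1]^2$, then \eqref{G3} shows that eventually
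\begin{equation}\label{tail}
 NQ(r>R)\leq2NG(T+\tau+(0,\log R))\leq CR^{-\delta},
\end{equation}
with $C$ independent of $R$. For these $s$ and $v$ we also have the exact identity
\[
 b^{-1}\sum_{k=1}^{\lfloor nt\rfloor}\Pi(\bX_k-\bmu)=r\,\ee^{\tau_2+\tau_1/2}\,\bY^{\theta,s}_{t\exp(-\tau_1)}.
\]
Fix finitely many $\bu_l\in\RR^J$ and $t_l>0$. For $y=(\theta,s,v)$ in a chart, put
\[
 \Xi:=\ee^{\tau_2+\tau_1/2}\sum_l\bu_l^\top\bY^{\theta,s}_{t_l\exp(-\tau_1)},\qquad
 \Lambda(\tau,y):=(1+r^{-2})\bigl(\EE_\theta\ee^{\ii r\Xi}-1\bigr).
\]
Let $\chi$ be a continuous probability density on $\RR^2$ supported in $[0,1]^2$. Averaging over $\tau$, we get
\[
 N\Bigl(\EE\exp\Bigl\{\frac\ii b\sum_l\bu_l^\top\bS^{(1,n)}_{t_l}\Bigr\}-1\Bigr)=\int\Lambda(\tau,y)\chi(\tau)\,N\nu_T(\dd\tau,\dd y).
\]
The finite measures $\chi N\nu_T$ converge weakly to $\chi\nu$. By \eqref{tail} and $n\to\infty$, this limit is concentrated on $\{s=0,\ r<\infty\}$. On that set define $\Xi$ and $\Lambda$ by the same formulas with $\bY^y$ in place of $\bY^{\theta,s}$, and put $\Lambda:=-\EE\Xi^2/2$ where $r=0$.

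The variable $\Xi$ is centred and has a uniformly bounded third moment for $\tau\in[0,1]^2$. So $\Lambda$ is bounded there. By Lemma \ref{compact} and \eqref{L2cont}, $\Lambda(\tau',y')\to\Lambda(\tau,y)$ whenever $y'$ lies in a chart and $(\tau',y')\to(\tau,y)$ with $s(y)=0$, $r(y)<\infty$. The extended continuous mapping theorem gives the convergence of the integrals, and hence
\begin{equation}\label{LK}
 \EE\exp\Bigl\{\frac\ii b\sum_l\bu_l^\top\bS^{(N,n)}_{t_l}\Bigr\}\to\exp\Bigl\{\int\Lambda\chi\,\dd\nu\Bigr\}.
\end{equation}

To prove tightness, let $r_j:=\hs(\theta_j,1/n)/b$ and $W:=\sum_{j=1}^Nr_j^2$. By \eqref{tail} and Markov's inequality, eventually
\[
 \PP(W>R')\leq CR^{-\delta}+(1+R^2)NG(T)/R',
\]
so $W$ is tight. Given the parameters, the copies are independent and centred. Rosenthal's inequality and Lemma \ref{moments} give, for $k\in\ZZ_+$ and $1\leq m\leq n$,
\[
 b^{-3}\EE\bigl(\|\bS^{(N,n)}_{(k+m)/n}-\bS^{(N,n)}_{k/n}\|^3\,\big|\,\theta_1,\ldots,\theta_N\bigr)
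 \leq\frac C{b^3}\Bigl(\sum_{j=1}^N\sigma_m(\theta_j)^2\Bigr)^{3/2}\leq C\Bigl(\frac mn\Bigr)^{3/2}W^{3/2}.
\]
Kolmogorov's criterion applies to the polygonal interpolations on the events $\{W\leq R'\}$. Thus $b^{-1}\bS^{(N,n)}$ is tight with continuous limit points, and by \eqref{LK} it converges.

The limit $\bZ$ inherits stationary increments. Replacing $N$ by $\lfloor N/m\rfloor$ replaces $\nu$ by $\nu/m$, so $\bZ$ is infinitely divisible. Finally, take one time point $t_1=1$ and $\bu_1=u\bw$. By Lemma \ref{moments} and \eqref{smooth}, $\bw^\top\bY^y_t$ has positive variance for $t\in[\ee^{-1},1]$. So at each limit point $\re\Lambda<0$ for all but countably many $u$. Also $\int\chi\,\dd\nu>0$, because $NG(T)\asymp1$. By Fubini's theorem and \eqref{LK}, $|\EE\ee^{\ii u\bw^\top\bZ_1}|<1$ for almost all $u$, so $\bZ$ is non-degenerate.
\proofend

\noindent{\bf Proof of Theorem \ref{phases}.}
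\emph{Step 1: one chart.} Remove from $(0,\infty)$ the finitely many $\kappa$ for which $(1,\kappa)$ is parallel to a non-zero vector $\pi_j$ of some chart. Let $I$ be one of the remaining open intervals. Let $T=(A,D)$ run through a sequence with $A\to\infty$ and $D/A\to\kappa\in I$, and let $F$ be continuous with compact support in $\RR^2\times\cK$. The contribution of a chart to $\int F\,\dd\nu_T$ is
\begin{equation}\label{chartint}
 \int_{B'}\int_{\RR_+^k}\widetilde F(\pi x-T,y)\,\ee^{-c\cdot x}\,\dd x\,\dd y',\qquad
 \widetilde F(\tau,y):=F(\tau+\eta(y),y)\varphi(y).
\end{equation}
If the cone generated by the $\pi_j$ contains no $(1,\kappa')$ with $\kappa'\in I$, then \eqref{chartint} is eventually zero. Otherwise fix such a $\kappa'$, and minimize $c\cdot x$ subject to $x\geq0$ and $\pi x=(1,\kappa')$. By linear programming duality there is a linear form $\ell$ on $\RR^2$ such that $\overline c_j:=c_j-\ell(\pi_j)\geq0$ for all $j$, and $(1,\kappa')$ lies in the cone generated by the $\pi_j$ with $j\in E:=\{j:\overline c_j=0\}$. By the choice of $I$, this cone contains $\{1\}\times I$ in its interior. By Lemma \ref{potter}, $\pi_j\neq0$ for $j\in E$.

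Say $1,2\in E$, with $\pi_1,\pi_2$ linearly independent. Replace $(x_1,x_2)$ by $\tau:=\pi x-T$, and put $x_j=A\zeta_j$ for $j\in E\setminus\{1,2\}$. Then \eqref{chartint} becomes
\[
 \frac{\ee^{-\ell(T)}A^{|E|-2}}{|\det(\pi_1,\pi_2)|}
 \int\widetilde F(\tau,y)\exp\Bigl\{-\ell(\tau)-\sum_{j\notin E}\overline c_jx_j\Bigr\}\ind_{\{x_1>0,\,x_2>0\}}
 \,\dd\zeta\,\dd\tau\prod_{j\notin E}\dd x_j\,\dd y'.
\]
Where the integrand is non-zero, $\tau$ is bounded, and so is $\zeta$, because all $\pi_j$ are non-negative and those with $j\in E$ are non-zero. For fixed values of the new variables, $(x_1,x_2)/A$ tends to the solution $(\zeta_1,\zeta_2)$ of $\sum_{j\in E}\zeta_j\pi_j=(1,\kappa)$. Both $\zeta_1$ and $\zeta_2$ are affine functions of $\zeta$ that do not vanish at $\zeta=0$, so they are non-zero almost everywhere. By dominated convergence the integral tends to
\begin{equation}\label{chartlim}
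 \operatorname{vol}(\kappa)\int\widetilde F(\tau,y^E)\exp\Bigl\{-\ell(\tau)-\sum_{j\notin E}\overline c_jx_j\Bigr\}\,\dd\tau\prod_{j\notin E}\dd x_j\,\dd y'.
\end{equation}
Here $y^E$ is $y$ with the coordinates $\ee^{-x_j}$, $j\in E$, replaced by $0$, and $\operatorname{vol}(\kappa)$ is the volume of the set of $\zeta$ with $\zeta_j>0$ for all $j\in E$. This volume is positive, since $(1,\kappa)$ is an interior point of the cone. It is to be read as $1$ if $|E|=2$.

\emph{Step 2: all charts.} Remove also the finitely many $\kappa\in I$ at which two different forms $\ell$ agree on $(1,\kappa)$. On each remaining interval one form, again denoted by $\ell$, is smaller than all the others. (Some chart contributes, because $G>0$.) Let $q$ be the maximum of $|E|-2$ over the charts having this form. By Step 1,
\begin{equation}\label{vague}
 \ee^{\ell(T)}A^{-q}\nu_T\to\nu^{(\kappa)}\quad\text{vaguely},\qquad\text{and}\qquad G(T)\asymp\ee^{-\ell(T)}A^q
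\end{equation}
along the sequence. For the second relation, note that \eqref{chartlim} is positive when $F(\tau,y)=\chi(\tau)$. The measure $\nu^{(\kappa)}$ depends only on $\kappa$, and only on the interval if $q=0$.

\emph{Step 3: the exponents.} By \eqref{vague}, $\psi(\kappa):=-\lim_{A\to\infty}A^{-1}\log G(A,\kappa A)$ equals $\ell(1,\kappa)$ outside the removed points. By \eqref{G1} the limit exists for all $\kappa\geq0$, and $\psi$ is $2$-Lipschitz with $\psi(0)=0$. By \eqref{G3} its slopes are at least $\delta$. So $\psi$ is an increasing homeomorphism of $\RR_+$, and on each interval we can write
\[
 \ell(A,D)=\alpha\bigl(D-(H-1/2)A\bigr)\qquad\text{with \ $\alpha\in(0,2]$.}
\]
From \eqref{G2} and \eqref{vague} we get $\ell(1,0)\leq0$ and $\ell(1,1/2)\geq0$, that is, $1/2\leq H\leq1$. Let $\cC$ be the image under $\psi$ of the set of removed points. Then $h(\gamma)=\psi^{-1}(\gamma)+1/2$, and (iii) follows from \eqref{Gsigma}. Each form is determined by $\ell(\pi_1)=c_1$ and $\ell(\pi_2)=c_2$, which gives (iv).

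\emph{Step 4: the limits.} Let $\log N/\log n\to\gamma\in(0,\infty)\setminus\cC$. Put
\[
 b(N,n):=N^{1/\alpha}n^H(\log n)^{q/\alpha},\qquad A:=\log n,\qquad D:=\log(b(N,n)/\sqrt n).
\]
Then $D/A\to\psi^{-1}(\gamma)$ and $\ee^{\ell(T)}A^{-q}=N$. So \eqref{vague} and Lemma \ref{criterion} give (i), the stationarity of the increments, and the assertion about $q=0$.

For $m\in\NN$ the pairs $(mN,n)$ and $(N,mn)$ have the same growth exponent $\gamma$, and hence the same limit. The process $\bS^{(mN,n)}$ is a sum of $m$ independent copies of $\bS^{(N,n)}$, and $b(mN,n)=m^{1/\alpha}b(N,n)$. Thus $\bZ^{(\gamma)}$ is strictly $\alpha$-stable. Likewise $\bS^{(N,mn)}_t=\bS^{(N,n)}_{mt}$ and $b(N,mn)/b(N,n)\to m^H$, so $(\bZ^{(\gamma)}_{mt})_{t\in\RR_+}$ has the law of $m^H\bZ^{(\gamma)}$. This extends to positive rational $m$, and by continuity to all $m>0$.
\proofend

\noindent{\bf Proof of Theorem \ref{allrates}.}
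By Wilkie \cite{Wil}, the real field with exponentiation is o-minimal. By the monotonicity theorem \cite[Chapter 3]{vdD}, every bounded function of one variable that is definable in it, with real parameters, has a limit at infinity. Exp-log functions are definable.

For a chart, a bounded rectangle $O\subset\RR^2$ and $e\in\ZZ_+^k$, the function
\[
 \Phi(T):=\int_{\RR_+^k}\ind_{\{\pi x-T\in O\}}\,\ee^{-(c+e)\cdot x}\,\dd x
\]
is definable as well. Indeed, the coordinates with $\pi_j=0$ contribute constant factors. Integrate the others one at a time. On finitely many polyhedral pieces the limits of integration are finite affine functions of the remaining variables. So at each stage the result is, piecewise, a finite sum of polynomials multiplied by exponentials of linear forms.

In particular $G^*$ is definable, and so is
\[
 D(A):=\sup\{D\geq0:\cN(\ee^A)G^*(A,D)\geq1\}.
\]
For large $A$ this is the supremum of a non-empty bounded set. By \eqref{G1} and \eqref{Gstar}, $\cN(\ee^A)G(A,D(A))\asymp1$. Hence each function $A\mapsto\cN(\ee^A)\Phi(A,D(A))$ is bounded and definable, so it converges.

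Let $T_n:=(\log n,D(\log n))$. We have shown that $N_n$ times the integral \eqref{chartint} at $T=T_n$ converges when $\widetilde F(\tau,y)=\ind_O(\tau)\,y^e\phi(y')$ with $\phi$ continuous on $\overline{B'}$. Linear combinations of such functions, with supports in a fixed bounded set, approximate any given continuous compactly supported $\widetilde F$ uniformly. The measures $N_n\nu_{T_n}$ are bounded on compact sets, so they converge vaguely. Lemma \ref{criterion} and \eqref{Gsigma} complete the proof, with $b_n:=\sqrt n\,\ee^{D(\log n)}$ for large $n$.
\proofend

\noindent{\bf Proof of Theorem \ref{converse}.}
Theorem \ref{phases} shows that (a) implies (b). Assume (b), and extend the last piece of $h$ to infinity. Let $\psi$ be the inverse function of $h-1/2$, and put $\Psi(A,D):=A\psi(D/A)$. On finitely many sectors with rational slopes, $\Psi(A,D)=\alpha(D-(H-1/2)A)$. Thus $\Psi$ is non-decreasing and $2$-Lipschitz in $D$, non-increasing in $A$, and non-decreasing in the direction $(1,1/2)$. The first piece has $H=1/2$, so there is a rational $\kappa_0\in(0,1)$ such that $\Psi$ does not depend on $A$ in the sector $D\leq\kappa_0A$.

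For $\theta=(a,u)\in(0,1)^2$ put $A_0:=-\log a$ and $D_0:=\log(ua^{1/2-p})$. Let $\Theta$ correspond to the sector $\kappa_0A_0<D_0<(p-1/2)A_0$. On this sector $\ee^{-\vare\Psi}$ is integrable for every $\vare>0$. Let $Q$ be the law under which $(A_0,D_0)$ has density proportional to $\ee^{-\Psi}$ there. The density of $(a,u)$ is piecewise a monomial with rational exponents, so it is semialgebraic. Consider the Poisson model with $J=\{p\}$ whose mean matrix has the non-zero entries
\[
 M_{i,i}=1-a\quad(i\leq p-1),\qquad M_{i+1,i}=1\quad(i\leq p-2),\qquad M_{p,p-1}=u.
\]
Here $\bV=\operatorname{diag}(\bmu)$, with $\mu_i\asymp a^{-i}$ for $i<p$ and $\mu_p\asymp1+ua^{1-p}$. For $i<p$ we have $(\bM^l)_{p,i}=ua^{i-p}\PP(\zeta_i=l)$, where $\zeta_i$ is a sum of $p-i$ independent geometric variables on $\NN$ with parameter $a$. Moreover,
\[
 \sum_{k\in\ZZ}\PP(1\leq k+\zeta_i\leq n)^2\asymp n\min\{1,na\}.
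\]
For the upper bound, these probabilities sum to $n$ and are at most $\min\{1,na\}$. For the lower bound, those with $-2p/a\leq k\leq n$ sum to at least $n/2$, and the Cauchy--Schwarz inequality applies. By \eqref{mart},
\[
 \sigma_n^2/n\asymp1+ua^{1-p}+u^2a^{1-2p}\min\{1,na\}.
\]
The middle term is at most $1+u^2a^{2-2p}$, so it can be dropped. With $A:=\log n$ and $x_+:=\max\{x,0\}$ we obtain
\[
 \sigma_n^2/n\asymp\ee^{2D_1},\qquad D_1:=\bigl(D_0-\tfrac12(A_0-A)_+\bigr)_+.
\]
Consequently, for $D=\kappa A$,
\begin{equation}\label{laplace}
 \int_\Theta\min\{1,n^{-1-2\kappa}\sigma_n^2\}\,\dd Q\asymp\iint\exp\{-\Psi(A_0,D_0)-2(D-D_1)_+\}\,\dd A_0\,\dd D_0,
\end{equation}
where the last integral is taken over the sector.

We have $\Psi(A,D_1)\leq\Psi(A_0,D_0)$. This is trivial if $D_1=0$, and it follows from the monotonicity in $A$ if $A_0\leq A$. In the remaining case $(A_0,D_0)-(A,D_1)$ is a positive multiple of $(1,1/2)$. Hence
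\[
 \Psi(A_0,D_0)+2(D-D_1)_+\geq\Psi(A,D),
\]
and \eqref{laplace} is at most $C_\vare\ee^{-(1-\vare)\Psi(A,D)}$ for each $\vare\in(0,1)$. If $0<\kappa<p-1/2$, then equality holds in the last display at $(A_0,D_0)=(\min\{A,D/\kappa_0\},D)$, a point of the closed sector. The exponent in \eqref{laplace} is uniformly Lipschitz, so integration over the part of the sector within distance $1$ of this point gives the lower bound $C^{-1}\ee^{-\Psi(A,D)}$. Thus \eqref{laplace} equals $n^{-\psi(\kappa)+\mathrm{o}(1)}$ for $0<\kappa<p-1/2$. By \eqref{hformula}, the scaling exponent of the model agrees with $h$ wherever $h<p$, in particular on $[0,\gamma^*]$.
\proofend

\end{document}
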